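\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact Segmentation of Nearly Independent Subspaces via Reweighted Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Segmentation via Reweighted LSR}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Least Squares Regression (LSR) gives a block diagonal affinity matrix for independent subspaces, however small their angles and however the points are placed. This paper shows that reweighted LSR segments a large class of dependent subspaces with the same freedom. The input has $(1+\gamma)d$ or more points in general position on each subspace of dimension $d$, and $n$ points in all. Every sum of subspaces may lose a fraction $\varepsilon$ of the dimension that independence would give. For fixed $\gamma>0$, we recover the exact segmentation in polynomial time with $\varepsilon$ of order $1/\log^2n$ for smoothed data and for polynomially bounded integer data, and with $\varepsilon=n^{-o(1)}$ for arbitrary rational data. The number of subspaces and their dimensions are arbitrary and unknown, and there is no condition on the angles. For two subspaces with $2d$ points each, the admissible dimension of the intersection grows from order $\sqrt{d\log d}$, the limit of random sampling and of every method based on rank tests, to order $d/\log^2d$ and to $d^{1-o(1)}$, respectively. We also prove stability under small noise and corrupted points.
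\end{abstract}

\section{Introduction}
Trajectories of rigid motions and images of faces under varying light lie close to unions of linear subspaces \cite{CK,SSC}. Separating such data according to their subspaces is a basic clustering task in computer vision. We study it in the following form.

\begin{definition}
(Subspace Segmentation) The columns of $X=[x_1,\dots,x_n]\in\R^{D\times n}$ are divided into unknown clusters $A_1,\dots,A_k$. Cluster $A_a$ has $n_a$ points and spans a subspace $\mathcal S_a$ of dimension $d_a\ge1$. The data are in \emph{general position} if the linear independence of a set of columns depends only on how many columns it takes from each cluster. The task is to recover the clusters from $X$.
\end{definition}

General position has no quantitative content. It holds almost surely for independent points with any densities on their subspaces, because a determinant vanishes either identically or with probability zero. It implies that any $d_a$ points of $A_a$ form a basis of $\mathcal S_a$. We write $r=\rank X$, and logarithms are natural.

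\subsection{Prior Works}
Lu \emph{et al.} \cite{LSR} proved that a large class of criteria give a block diagonal representation when the subspaces are independent, that is, when $r=\sum_ad_a$. The class includes Sparse Subspace Clustering (SSC) \cite{SSC} and Low-Rank Representation (LRR) \cite{LRR}. They advocated its simplest member, LSR, whose noise free form without the diagonal constraint is
\begin{equation}\label{eq:lsr}
\min\|Z\|_F\quad\text{s.t.}\quad X=XZ.
\end{equation}
The solution is the orthogonal projector onto the row space of $X$, also called the shape interaction matrix \cite{CK}. Its diagonal blocks are connected if the data are in general position and $n_a>d_a$; see \cite{Loom}. Thus independent subspaces can be segmented from very few points, with no assumption on angles or distributions.

The known results for dependent subspaces give up part of this freedom. The guarantees for SSC, thresholding and $K$-subspaces \cite{SSC,SC,HB,KSS} need well separated subspaces and well spread points. Generalized PCA \cite{GPCA} needs neither, but it uses on the order of $d^2$ points already for two subspaces of dimension $d$, and its cost is exponential in $k$. Anderson \emph{et al.} \cite{ABBKS} allow arbitrary subspaces, with Gaussian points and $D^{O(1)}f(k)$ samples for equal weights. The smoothed analysis in \cite{BCPV} perturbs the points outside the target subspace in the whole ambient space, so that they no longer lie on subspaces.

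The closest work is that of Hardt and Moitra \cite{HM}, adapted to clustering in \cite{AW}. They sample $r$ points and test them for linear dependence. This finds a subspace of dimension $d$ that holds more than a fraction $d/r$ of the data. Equal clusters on dependent subspaces always fall below that threshold. For two subspaces of dimension $d$ that meet in dimension $\delta$ and carry $2d$ points each, the sample is dependent with probability $\exp(-\Theta(\delta^2/d))$. The method is therefore polynomial only for $\delta=O(\sqrt{d\log d})$. We know of no better guarantee at this sample size for arbitrary angles, whether the points are arbitrary or smoothed.

A single solution of (\ref{eq:lsr}) can mislead even when the intersection is a plane.

\emph{Example 1:} Take subspaces $\mathcal U_1,\dots,\mathcal U_4$ of dimension $d/2$ such that $\mathcal U_1+\mathcal U_3$ is orthogonal to $\mathcal U_2+\mathcal U_4$, and $\mathcal U_1\cap\mathcal U_3$ and $\mathcal U_2\cap\mathcal U_4$ are lines. Let $\mathcal S_1=\mathcal U_1+\mathcal U_2$ and $\mathcal S_2=\mathcal U_3+\mathcal U_4$. Place $d$ spanning points on each $\mathcal U_j$, and perturb each by at most $\sigma$ inside its $\mathcal S_a$ to reach general position. At $\sigma=0$ the solution of (\ref{eq:lsr}) is block diagonal for the wrong partition $\{\mathcal U_1,\mathcal U_3\},\{\mathcal U_2,\mathcal U_4\}$, and not for the true one. The rank stays $2d-2$, so the solution is continuous at $\sigma=0$. For small $\sigma$, the normalized cut criterion prefers the wrong partition.

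This raises the question of how far the assumption-free theory extends beyond independence.

\subsection{Paper Contributions}
We show that it extends to subspaces whose overlap is almost linear in their dimension (Theorem \ref{thm:main}). The method is to solve LSR repeatedly with different weights on the points. The affinity between clusters is small for \emph{every} choice of weights, so the weights are free to be used for connecting the points within a cluster.

First, we give a simple iteration with random weights. It produces an affinity matrix that is nearly block diagonal and nearly constant on the blocks. This gives exact segmentation for smoothed data, and it tolerates noise. Second, we use matrix weights on groups of points to remove all dependence on conditioning. Third, we show that rank tests alone need superpolynomial time in both regimes. These results do not subsume those for SSC, which allow heavy dependence when the angles are large and the points are random.

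Several tools are borrowed. Building a well mixing random walk adaptively is the idea of the cut-matching game \cite{KRV}, and its entropy potential is from \cite{KKOV}. The Hessian of the log-determinant is known to be a graph Laplacian in work on frame scaling; see \cite{JLT}. Section \ref{sec:arb} uses operator scaling \cite{GGOW}, line embeddings \cite{Bou,LLR}, ball growing \cite{AP} and the relaxation method \cite{MS}. The lower bound follows the hidden partition argument of \cite{SF}.

\section{Theoretical Analysis}
We begin with a measure of dependence.

\begin{definition}
The subspaces are \emph{$\varepsilon$-independent} if every nonempty $I\subseteq\{1,\dots,k\}$ satisfies
\[
\sum_{a\in I}d_a-\dim\sum_{a\in I}\mathcal S_a\ \le\ \varepsilon\Big(\sum_{a\in I}d_a-\max_{a\in I}d_a\Big).
\]
\end{definition}

The case $\varepsilon=0$ is independence, and every family is $1$-independent. For two subspaces the condition reads $\dim(\mathcal S_1\cap\mathcal S_2)\le\varepsilon\min(d_1,d_2)$. A generic family of $k$ subspaces of dimension $d$ satisfies it when $D\ge d+(1-\varepsilon)(k-1)d$. So for large $k$, each subspace may lie entirely in the sum of the others.

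\begin{definition}
Let $C\in\R^{d_a\times n_a}$ hold the coordinates of the points of $A_a$ in a basis of $\mathcal S_a$. The \emph{height} of $A_a$ is
\[
\frac1{d_a}\log\frac{\sum_J\det(C_J)^2}{\min_J\det(C_J)^2},
\]
where $J$ ranges over the sets of $d_a$ columns.
\end{definition}

The height depends neither on the basis nor on the relative position of the subspaces. It is logarithmic for very broad classes of data.

\begin{proposition}\label{prop:height}
(i) If the data are in general position and $X$ has integer entries of absolute value at most $N$, every cluster has height at most $\log(nN^2)$.

(ii) Suppose that the points of a cluster are independent. Suppose also that, in some basis of its subspace, each point has $\E\|x_i\|^2\le1$ and all its one-dimensional marginals have density at most $1/\sigma$. Then the height is at most $\log(81n^{15}/\sigma^2)$ with probability at least $1-2/n^2$.
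\end{proposition}

The proof is in the Appendix. After rescaling, (ii) gives height $O(\log n)$ for centered Gaussian clusters of any covariance. It gives the same for \emph{smoothed data}: arbitrary points of norm at most one, each perturbed inside its own subspace by Gaussian noise of size $n^{-O(1)}$.

Our main result is the following. Running time counts real arithmetic operations, comparisons, square roots, exponentials and random samples.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1$. Assume that the data are in general position on $\varepsilon$-independent subspaces, and that $n_a\ge(1+\gamma)d_a$ for all $a$. In each of the following cases, a randomized algorithm returns the exact segmentation with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] All clusters have height at most $h$, where $h\ge1$, and
\[
\varepsilon\le10^{-8}\,\frac{\gamma^5}{h\log n}.
\]
The running time is polynomial in $D$, $n$, $h$ and $1/\gamma$.
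\item[(b)] The matrix $X$ is rational and, for an absolute constant $c_0\ge2$,
\[
\varepsilon\le\gamma\,e^{-c_0\sqrt{\log n}}.
\]
The running time is polynomial in $1/\gamma$ and the bit length of $X$.
\end{enumerate}
The algorithms are given $\gamma$, and $h$ in case (a). They are not given $k$ or the $d_a$.
\end{theorem}

The answer is determined by the linear dependencies among the points. Nevertheless, an efficient algorithm must use more than tests of dependence.

\begin{proposition}\label{prop:lower}
Let two subspaces of dimension $d$ meet in dimension $\varepsilon d$. Take $2d$ generic points on each, and list them in random order. An algorithm that accesses the data only by asking for the ranks of $q$ subsets finds the segmentation with probability at most $2q\,e^{-\varepsilon^2d/4}+2\binom{4d}{2d}^{-1}$.
\end{proposition}

This proof is also in the Appendix. At the largest values of $\varepsilon$ allowed by Theorem \ref{thm:main}, with $\gamma=1$ and $h=O(\log n)$, such algorithms need $\exp(d^{1-o(1)})$ tests.

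Two lemmas are common to both parts of Theorem \ref{thm:main}. For $y\in\R^n$ let $X(y)=X\diag(e^{y_i/2})$, and let $Z(y)$ solve (\ref{eq:lsr}) for $X(y)$. Let $B(y)$ be the block diagonal matrix obtained by solving (\ref{eq:lsr}) on each cluster of $X(y)$ separately. Put
\[
\delta=\sum_ad_a-r,\qquad d'=\sum_ad_a-\max_ad_a,\qquad\text{so that }\delta\le\varepsilon d'.
\]

\begin{lemma}\label{lem:block}
For any matrix, any partition of its columns into clusters and any $y$, the difference $B(y)-Z(y)$ is an orthogonal projector of rank $\delta$. In particular, $\|B(y)-Z(y)\|_F^2=\delta$.
\end{lemma}
\textit{Proof}. A vector in the row space of $X(y)$ restricts on each cluster to a vector in the row space of that cluster. Hence the range of $Z(y)$ lies in the range of $B(y)$. These two projectors have ranks $r$ and $\sum_ad_a$. \qed

A \emph{short circuit} is a minimal linearly dependent set of at most $r$ points. Gaussian elimination extracts one from any dependent set of rank less than $r$, and in particular from any dependent set of $r$ points.

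\begin{lemma}\label{lem:reduce}
To prove either part of Theorem \ref{thm:main}, it suffices to find a short circuit with probability at least $1/2$, in the stated time, under the further assumptions
\begin{equation}\label{eq:dense}
k\ge2,\qquad n_a\le\beta d_a\ \text{ for all }a,\qquad\text{where }\beta=n/r.
\end{equation}
\end{lemma}
\textit{Proof}. We first show that the points in the span $\mathcal F$ of a short circuit form a union of clusters. Suppose that $x\in\mathcal F$ and $x'\notin\mathcal F$ belong to one cluster. Remove a point from the circuit, choosing $x$ if it is present. The remaining points form a basis of $\mathcal F$. Adding $x$ to them gives a dependent set, and adding $x'$ gives an independent set. This contradicts general position.

Since $\dim\mathcal F<r$, the circuit splits the data into two nonempty unions of clusters. Both inherit the hypotheses of Theorem \ref{thm:main}, and we recurse on them. A single cluster has no short circuit. We try each part $\lceil2\log_2n\rceil$ times, with the original $n$, and output it if no short circuit appears. Fewer than $n$ splits are needed, so the failure probability is at most $1/n$.

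It remains to justify the bound on $n_a$. The submodular function $n\rank(F)-r|F|$ can be minimized over sets of points $F$ in polynomial time \cite{GLS}. If it is negative at $F$, then $\rank(F)<\min(r,|F|)$, and $F$ contains a short circuit. Otherwise, taking $F=A_a$ gives $n_a\le\beta d_a$. \qed

Under (\ref{eq:dense}) we have $n\ge4$ and $\varepsilon\le1/4$, and
\begin{equation}\label{eq:slack}
d_a-n_a/\beta\ge0,\qquad\sum_a(d_a-n_a/\beta)=\delta\le d'/4 .
\end{equation}

\section{Subspace Segmentation via Reweighted LSR}

\subsection{Reweighted Least Squares Regression}
Algorithm \ref{alg:rlsr} maintains a random walk on the data. Points that the walk has already mixed receive similar weights. Points that it has not mixed receive nearly independent weights.

\begin{algorithm}[ht]
\caption{Affinity Matrix via Reweighted LSR}\label{alg:rlsr}
\textbf{Input:} data matrix, weight scale $\tau$, number of rounds $T$.\\
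Set $W_0=I_n$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Let $v_i$ be the entrywise square root of row $i$ of $W_t$. Draw $g\sim N(0,I_n)$ and, independently, $s$ uniform in $[0,\tau^2]$. Put $y_i=\sqrt s\,\langle v_i,g\rangle$.
\item Multiply column $i$ of the input by $e^{y_i/2}$ and solve (\ref{eq:lsr}) to get $Z$.
\item Put $M_{ij}=Z_{ij}^2$ for $i\ne j$, $M_{ii}=1-\sum_{j\ne i}Z_{ij}^2$, and $W_{t+1}=MW_t$.
\end{enumerate}
\textbf{Output:} $\overline W=\frac1T\sum_{t<T}W_t$.
\end{algorithm}

Since $Z$ is an orthogonal projector, $M_{ii}=1-Z_{ii}+Z_{ii}^2\ge3/4$. Thus $M$ and $W_t$ are doubly stochastic, and the $v_i$ are nonnegative unit vectors. For an accuracy $0<\eta\le1$ we use
\begin{equation}\label{eq:param}
\tau=\frac{6h}{\gamma\eta},\qquad T=\Big\lceil\frac{90\beta h\log n}{(\gamma\eta)^2}\Big\rceil\le\frac{91\beta h\log n}{(\gamma\eta)^2}.
\end{equation}
Throughout this section $n\ge3$, $h\ge1$, $\beta\ge1$ and $0<\gamma\le1$.

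\subsection{Why Reweighting?}
The grouping effect of \cite{LSR} concerns highly correlated points. Reweighting extends it to a whole cluster. The next lemma says that if the $v_i$ differ across a cluster, then LSR connects points with different $v_i$. The loss is only linear in the height.

\begin{lemma}\label{lem:heat}
Let $A$ be a cluster of dimension $d$ and height at most $h$, with $m\ge(1+\gamma)d$ points. Fix vectors $v_i$ and draw $y$ as in Step 1. Let $\Delta$ be the average of $\|v_i-v_j\|$ over distinct $i,j\in A$, and let
\[
\mathcal E=\sum_{i,j\in A}B_{ij}(y)^2\|v_i-v_j\|^2 .
\]
Then
\[
\Delta\le\frac{\sqrt{2\pi}}\gamma\Big(\frac h\tau+\frac{\tau\,\E\mathcal E}{4d}\Big).
\]
\end{lemma}
\textit{Proof}. All indices lie in $A$. With $C$ the coordinate matrix of $A$, the Cauchy--Binet formula gives
\[
\Phi(y):=\log\det\big(C\diag(e^{y_i})C^T\big)=\log\sum_J\det(C_J)^2\,e^{\sum_{i\in J}y_i}.
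\]
By the definition of height,
\begin{equation}\label{eq:trop}
\Phi(y)-\Phi(0)\ge\max_{|J|=d}\sum_{i\in J}y_i-dh .
\end{equation}
Differentiation gives $\partial_i\Phi=B_{ii}$ and $\partial_i\partial_j\Phi=\mathbf 1_{i=j}B_{ii}-B_{ij}^2$, and both are bounded. Put $\xi_i=\langle v_i,g\rangle$. Gaussian integration by parts and the identity $\sum_jB_{ij}^2=B_{ii}$ give
\[
\frac{d}{ds}\E\Phi(\sqrt s\,\xi)=\frac12\E\sum_{i,j}\partial_i\partial_j\Phi(\sqrt s\,\xi)\langle v_i,v_j\rangle
=\frac14\E\sum_{i,j}B_{ij}(\sqrt s\,\xi)^2\|v_i-v_j\|^2 .
\]
Integrating over $[0,\tau^2]$, we get $\E\Phi(\tau\xi)-\Phi(0)=\tau^2\E\mathcal E/4$.

Let $p=\min(d,m-d)\ge\gamma d$. Choose at random $p$ disjoint pairs of points and $d-p$ further points. Let $J$ consist of the further points and, from each pair, the member with the larger $\xi_i$. Since $\E\max(\xi_i,\xi_j)=\|v_i-v_j\|/\sqrt{2\pi}$, we have $\E\sum_{i\in J}\xi_i=p\Delta/\sqrt{2\pi}$. Now (\ref{eq:trop}) at $y=\tau\xi$ gives $\tau\gamma d\Delta/\sqrt{2\pi}-dh\le\tau^2\E\mathcal E/4$. \qed

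Let $u_A$ be the uniform distribution on $A$, and let $\overline W_i$ be row $i$ of $\overline W$. To cover noisy data, the next theorem allows the input of the algorithm to differ from $X$. The matrix $B(y)$ always refers to $X$.

\begin{theorem}\label{thm:group}
Let $A$ be a cluster of dimension $d$ and height at most $h$, with $m$ points, where $(1+\gamma)d\le m\le\beta d$. Run Algorithm \ref{alg:rlsr} with parameters (\ref{eq:param}) on any matrix with $n$ columns. With $y$ and $Z$ taken from round $t$, define
\[
q_t=\sum_{i\in A}\sum_{j=1}^n\big(Z_{ij}-B_{ij}(y)\big)^2,\qquad\nu=\frac1m\E\sum_{t<T}q_t .
\]
Then
\[
\E\,\frac1m\sum_{i\in A}\|\overline W_i-u_A\|_1\le2\eta+2\nu .
\]
\end{theorem}
\textit{Proof}. The left side is at most $2$, so assume $\nu\le1$. Fix a round $t$. Let $p_i$ and $p_i'$ be the rows of $W_t$ and $W_{t+1}$, with square roots $v_i$ and $v_i'$. Since $B$ is block diagonal,
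\begin{equation}\label{eq:cut}
\sum_{i\in A,\,j\notin A}M_{ij}\le q_t .
\end{equation}

Let $H$ denote entropy. The inequality $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|^2$ gives
\begin{align*}
H(p_i')-\sum_jM_{ij}H(p_j)&=\sum_jM_{ij}\mathrm{KL}(p_j\|p_i')\ge\sum_jM_{ij}\|v_j-v_i'\|^2\\
&\ge\frac12\sum_{j,l}M_{ij}M_{il}\|v_j-v_l\|^2\ge\frac34\sum_jM_{ij}\|v_i-v_j\|^2 .
\end{align*}
The second inequality holds because the mean minimizes the mean squared distance. The third keeps the terms with $j=i$ or $l=i$ and uses $M_{ii}\ge3/4$.

Put $H_t=\sum_{i\in A}H(p_i)$. Sum over $i\in A$, and use (\ref{eq:cut}) and $0\le H(p_j)\le\log n$. This gives
\[
\frac34\sum_{i,j\in A}Z_{ij}^2\|v_i-v_j\|^2\le H_{t+1}-H_t+q_t\log n .
\]
Let $\mathcal E_t$ and $\Delta_t$ be the quantities of Lemma \ref{lem:heat} in round $t$. We have $B_{ij}^2\le2Z_{ij}^2+2(Z_{ij}-B_{ij})^2$ and $\|v_i-v_j\|^2\le2$. Hence
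\[
\mathcal E_t\le\tfrac83(H_{t+1}-H_t+q_t\log n)+4q_t .
\]
Since $H_0=0$, $H_T\le m\log n$ and $\nu\le1$, it follows that $\E\sum_{t<T}\mathcal E_t\le10m\log n$. Apply Lemma \ref{lem:heat} in each round, conditionally on the past. By (\ref{eq:param}),
\begin{equation}\label{eq:delta}
\frac1T\sum_{t<T}\E\Delta_t\le\frac{\sqrt{2\pi}}\gamma\Big(\frac h\tau+\frac{10\tau\beta\log n}{4T}\Big)\le\sqrt{2\pi}\Big(\frac\eta6+\frac\eta6\Big)\le\eta .
\end{equation}

Let $\bar p=\frac1m\sum_{i\in A}p_i$. From $\|p_i-p_j\|_1\le2\|v_i-v_j\|$ we get $\frac1m\sum_{i\in A}\|p_i-\bar p\|_1\le2\Delta_t$. The columns of $W_t$ sum to one, so every entry of $\bar p$ is at most $1/m$. Therefore $\|\bar p-u_A\|_1=2\bar p(A^c)$. The mass $m\bar p(A^c)$ starts at zero and, by (\ref{eq:cut}), grows by at most $q_t$ in round $t$. Thus
\[
\E\,\frac1m\sum_{i\in A}\|p_i-u_A\|_1\le2\E\Delta_t+2\nu .
\]
Average over $t$, and use (\ref{eq:delta}) and the convexity of the norm. \qed

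\subsection{Exact Segmentation}
To find a short circuit, run Algorithm \ref{alg:rlsr} on $X$ with $\beta=n/r$ and $\eta=\gamma/64$. For each row of $\overline W$, sort the points by decreasing affinity and cut the list into consecutive batches of $r$ points, ignoring any remainder. Test every batch for linear dependence. When $\gamma$ is fixed, $n_a=O(d_a)$ and $h=O(\log n)$, one such attempt solves only $O(\log^2n)$ LSR problems.

\medskip\noindent\textit{Proof of Theorem \ref{thm:main}(a)}. Assume (\ref{eq:dense}), and let $d_1$ be the largest dimension. By (\ref{eq:slack}), the clusters with $n_a<\beta d_a/2$ have total dimension at most $2\delta\le d'/2$. So the clusters with $a\ne1$ and $n_a\ge\beta d_a/2$ have total dimension at least $d'/2$.

By Lemma \ref{lem:block}, the numbers $q_t$ of all clusters sum to $\delta\le\varepsilon d'$ in every round. Hence there is a cluster $A\ne A_1$, of dimension $d$ and size $m\ge\beta d/2$, with $\E\sum_tq_t\le2\varepsilon Td$. For this cluster
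\[
\nu\le\frac{4\varepsilon T}\beta\le\frac{364\,\varepsilon h\log n}{(\gamma\eta)^2}\le\eta,
\]
because $364\cdot64^3<10^8$. By Theorem \ref{thm:group} and Markov's inequality, with probability at least $1/2$ some row $p$ of $\overline W$ has $\|p-u_A\|_1\le8\eta=\gamma/8$.

Consider the first $m$ points in the order of $p$. Match each point $j\notin A$ among them with a different point $i\in A$ that is not among them. As $p(j)\ge p(i)$, each pair contributes $p(j)+|1/m-p(i)|\ge1/m$ to $\|p-u_A\|_1$. So at most $\gamma m/8$ of the first $m$ points lie outside $A$.

If $m\le r$, the first batch contains at least $(1-\gamma/8)(1+\gamma)d>d$ points of $A$. If $m>r$, the first $m$ points contain at least $m/(2r)$ complete batches. One of these has at most $r/4$ points outside $A$. Since $r=d_1+d'-\delta\ge(2-\varepsilon)d$, this batch has at least $3r/4>d$ points of $A$. In both cases a batch is dependent, and Lemma \ref{lem:reduce} completes the proof. \qed

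\subsection{Reweighted LSR with Noise}
For noisy data we first apply PCA and then run the same algorithm. A lower bound on a singular value replaces $\varepsilon$-independence. Let $W^*$ be the ideal affinity matrix, whose row $i$ is uniform on the cluster of $i$. Write $\|\cdot\|_1$ for the entrywise $\ell^1$-norm, and put $\bar d=\sum_ad_a$.

\begin{theorem}\label{thm:noise}
Assume that every cluster of $X$ has height at most $h$, that $n_a\ge(1+\gamma)d_a$, and that $\beta d_a/2\le n_a\le\beta d_a$. Use the parameters (\ref{eq:param}), and let
\[
0<\varepsilon\le\frac{10^{-4}\gamma^2\eta^3}{h\log n},\qquad r'=\lceil(1-\varepsilon)\bar d\,\rceil,\qquad R=\tau\sqrt{2\log(\beta/\varepsilon)} .
\]
Let $Y$ be obtained from $X+E$ by replacing at most $\varepsilon\bar d$ columns arbitrarily. Suppose that the spectral norm of $E$ satisfies $\|E\|<\sqrt\varepsilon\,e^{-R}\sigma_{r'}(Y)$. Then Algorithm \ref{alg:rlsr}, run on a best rank-$r'$ approximation of $Y$, gives $\E\|\overline W-W^*\|_1\le4\eta n$.
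\end{theorem}
\textit{Proof}. Fix a round. Call index $i$ bad if its column was replaced or if $|y_i|>R$, and let $b$ count the bad indices. Given $s$ and the past, $y_i$ is a centered Gaussian of variance at most $\tau^2$. So $\E b\le\varepsilon\bar d+n\varepsilon/\beta\le2\varepsilon\bar d$.

Consider the vectors $u$ in the span of the top $r'$ left singular vectors of $Y$ such that $Y^Tu$ and $X^Tu$ both vanish at all bad indices. They form a space of dimension at least $r'-2b$. For such $u$, with $\Omega=\diag(e^{y_i/2})$,
\[
\|\Omega Y^Tu-\Omega X^Tu\|\le e^{R/2}\|E\|\|u\|\le\sqrt\varepsilon\,e^{-R/2}\|Y^Tu\|\le\sqrt\varepsilon\,\|\Omega Y^Tu\| .
\]
The map $u\mapsto\Omega Y^Tu$ is injective into the range of $Z$, and $\Omega X^Tu$ lies in the range of $B=B(y)$. Hence $\tr(ZB)\ge(1-\varepsilon)(r'-2b)$, and
\[
\E\|Z-B\|_F^2=r'+\bar d-2\E\tr(ZB)\le3\varepsilon\bar d+4\E b\le11\varepsilon\bar d\le22\varepsilon n/\beta .
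\]
Multiply the bound of Theorem \ref{thm:group} by $n_a$ and sum over the clusters. This gives $\E\|\overline W-W^*\|_1\le2\eta n+44\varepsilon Tn/\beta\le4\eta n$. \qed

For fixed $\gamma,\eta,\beta$ and $h=O(\log n)$, the theorem allows order $n/\log^2n$ corrupted points and relative noise $n^{-O(\sqrt{\log\log n})}$. The noise level is small, but the clusters themselves may be held together only by perturbations of inverse polynomial size.

\section{Segmentation of Arbitrary Data}\label{sec:arb}
Points in general position can have arbitrarily large height. To remove the height from the condition on $\varepsilon$, we give a whole group of points one matrix weight. A group may contain points of different clusters, and we compensate for this with negative affinities inside it.

\subsection{LSR with Block Weights}
For a set of points $S$, let $\kappa(S)=\rank(S)+\rank(S^c)-r$. This is the matroid connectivity function. Moving one point across the cut changes it by at most one. Deleting a point, or passing to the quotient by a point and removing it, does not increase it \cite[Ch.~8]{Oxley}. Let $\rho^S$ be the cut metric: $\rho^S_{ij}=1$ if $S$ separates $i$ from $j$, and $\rho^S_{ij}=0$ otherwise. Inner products and norms of such arrays are taken over unordered pairs of distinct points.

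\begin{lemma}\label{lem:graph}
Let $X$ be rational and $1\le s\le\min(r,n-r)$. Let $L_1,L_2$ be disjoint sets of $s$ points, each divided into nonempty groups $V_p$. In polynomial time we can find either a short circuit or weights $G_{ij}$, supported on pairs in $L_1\cup L_2$, with the following properties.
\begin{enumerate}
\item[(1)] Inside a group $V_p$, we have $G_{ij}=-1/|V_p|$. The weights between groups are nonnegative, and at each point of $L_1\cup L_2$ their sum lies in $[1/8,1/4]$.
\item[(2)] $\langle G,\rho^S\rangle\le\kappa(S)/4$ for every set $S$.
\end{enumerate}
\end{lemma}
\textit{Proof}. Choose a set $K$ of $r-s$ points outside $L_1\cup L_2$. If $K\cup L_1$ or $K\cup L_2$ is dependent, we have a short circuit. Otherwise, write the points of $L_1\cup L_2$ in a rational basis of the column space of $X$ modulo the span of $K$. This gives an $s\times2s$ matrix $N=[N_1,N_2]$ with $N_1$ and $N_2$ invertible.

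We now choose the block weights. Let $\Gamma$ be invertible and block diagonal with respect to the groups, and let $P$ solve (\ref{eq:lsr}) for $N\Gamma$. Write $P_{pq}$ for the blocks of $P$, and let $F$ be block diagonal with blocks $P_{pp}-I/2$. Consider
\[
\Psi(\Gamma)=\log\det(N\Gamma\Gamma^TN^T)-\log|\det\Gamma| .
\]
Let $\Gamma_1,\Gamma_2$ be the parts of $\Gamma$ on $L_1,L_2$. The first determinant is at least each of $\det(N_1\Gamma_1)^2$ and $\det(N_2\Gamma_2)^2$, and so at least their geometric mean. Hence $\Psi(\Gamma)\ge\log|\det N_1\det N_2|$.

Replace $\Gamma$ by $\Gamma(I-F)^{1/2}$. Write $P=QQ^T$ with $Q^TQ=I$. We have $\|F\|\le1/2$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. So $\Psi$ changes by
\begin{align*}
\log\det(I-Q^TFQ)-\tfrac12\log\det(I-F)&\le-\tr(PF)+\tfrac12\tr F+\tfrac12\|F\|_F^2\\
&=-\tfrac12\|F\|_F^2 .
\end{align*}
Start from $\Gamma=I$ and repeat until $\|F\|_F^2\le1/8$. Each step lowers $\Psi$ by at least $1/16$, so the number of steps is polynomial in the bit length of $X$.

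For $i\in V_p$ and $j\in V_q$ with $p\ne q$, put $G_{ij}=\|P_{pq}\|_F^2/(|V_p||V_q|)$. Define $G$ inside the groups as in (1). The weights between groups at a point of $V_p$ sum to
\[
\frac{\tr(P_{pp}-P_{pp}^2)}{|V_p|}=\frac14-\frac{\|P_{pp}-I/2\|_F^2}{|V_p|}\in\Big[\frac18,\frac14\Big].
\]
This proves (1).

For (2), fix $S$. Let $e_p\le|V_p|/2$ be the number of points of $V_p$ on its minority side of the cut, and let $e=\sum_pe_p$. Moving these points across divides $L_1\cup L_2$ into two unions of groups, $S'$ and $S''$. Their connectivity in $N$ is at most $\kappa(S)+e$. It is the same in $N\Gamma$, because $\Gamma$ preserves the span of each group. By Lemma \ref{lem:block}, the block $P_{S'S''}$ has rank at most $\kappa(S)+e$. Moreover,
\[
P_{S'S''}P_{S'S''}^T=P_{S'S'}-P_{S'S'}^2\preceq I/4 .
\]
So the weight of $G$ between $S'$ and $S''$, which equals $\|P_{S'S''}\|_F^2$, is at most $(\kappa(S)+e)/4$. Moving the $e$ points back adds at most $e/4$ of positive weight to the cut. The negative weights cut by $S$ have total magnitude $\sum_pe_p(|V_p|-e_p)/|V_p|\ge e/2$. The terms in $e$ cancel, and (2) follows. \qed

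\subsection{Algorithm for Arbitrary Data}
Property (2) is a linear inequality satisfied by the cut metric of every sparse cut. We next show that for any candidate metric, the groups can be chosen so that the candidate violates it.

We use the following consequence of Bourgain's embedding \cite{Bou,LLR}. Given a pseudometric $\rho$ on $n$ points, one can find in randomized polynomial time real numbers $u_i$ with
\begin{equation}\label{eq:bourgain}
|u_i-u_j|\le\rho_{ij},\qquad\sum_{i<j}|u_i-u_j|\ge\frac{c_1}{\log n}\sum_{i<j}\rho_{ij},
\end{equation}
where $c_1>0$ is absolute. The guarantee can be checked, so repetition makes the failure probability negligible.

\begin{lemma}\label{lem:groups}
There is an absolute constant $c_0\ge2$ with the following property. Let $n\ge4$, and let $\rho$ be a pseudometric with $\sum_{i<j}\rho_{ij}\ge mn/2>0$. Put
\[
\mu=\gamma e^{-c_0\sqrt{\log n}}\,mr/n .
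\]
In randomized polynomial time we can find disjoint sets $L_1,L_2$ of equal size $s$, with $1\le s\le\lceil\gamma r\rceil$, and divide them into groups so that every $G$ with property (1) has $\langle G,\rho\rangle\ge2\mu$.
\end{lemma}
\textit{Proof}. Take $u$ from (\ref{eq:bourgain}) and subtract its median. Since $\sum_{i<j}|u_i-u_j|\le n\sum_i|u_i|$, we may choose the sign of $u$ so that its positive values sum to at least $c_1m/(4\log n)$. Let $u_{(t)}$ be the $t$-th largest value, choose $t$ to maximize $tu_{(t)}$, and put $\Delta=u_{(t)}$. Comparison with the harmonic sum gives
\[
t\Delta\ge\frac{c_1m}{8\log^2n}.
\]
Let $U_1$ consist of the $t$ points with the largest values. As $t\le n/2$, there is a set $U_2$ of $t$ points with $u_i\le0$. The distance between $U_1$ and $U_2$ is at least $\Delta$.

Let $b=\lceil\sqrt{\log n}\,\rceil$ and $R_l=64^{-l}\Delta$ for $0\le l\le b$. Treat each $U\in\{U_1,U_2\}$ separately, and let $\mathcal B(i,R)$ denote the closed ball within $U$. Every $i\in U$ has a level $l<b$ with
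\[
|\mathcal B(i,R_l)|\le e^b|\mathcal B(i,R_{l+1})|,
\]
since otherwise $|\mathcal B(i,R_0)|>e^{b^2}\ge n$. Some level $l$ serves at least $t/b$ points. Among these points choose a maximal set of centers at pairwise distances greater than $R_l$. The balls of radius $R_l$ around the centers cover at least $t/b$ points. So the balls of radius $R_{l+1}$, which are disjoint, contain at least $t/(be^b)$ points in total. Take these smaller balls as the groups.

Discard points, and any emptied groups, until each of the two sides has exactly
\[
s=\Big\lceil\frac{\gamma r}{n}\cdot\frac t{be^b}\Big\rceil
\]
points. A group of level $l$ has diameter at most $R_l/32$. Its distance from every other group, on either side, is at least $R_l/2$. By (1), each of its points $i$ satisfies
\[
\sum_{j\ne i}G_{ij}\rho_{ij}\ge\frac18\cdot\frac{R_l}2-\frac{R_l}{32}=\frac{R_l}{32}\ge2\cdot64^{-b}\Delta .
\]
Summing over the $2s$ points and dividing by two gives
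\[
\langle G,\rho\rangle\ge2s\,64^{-b}\Delta\ge\frac{2\gamma mr}n\cdot\frac{c_1}{8b(64e)^b\log^2n}.
\]
This is at least $2\mu$ when $c_0$ is large enough. \qed

\medskip\noindent\textit{Proof of Theorem \ref{thm:main}(b)}. Assume (\ref{eq:dense}). List the clusters by decreasing dimension and assign them alternately to two sides. Each side has total dimension at least $d'/2$. By (\ref{eq:slack}), each side has at least $\beta d'/4$ points. Let $S$ be the smaller side and let $m=|S|\le n/2$. Then
\begin{equation}\label{eq:sparse}
\kappa(S)/4\le\delta/4\le\varepsilon d'/4\le\varepsilon mr/n\le\mu .
\end{equation}

The algorithm tries every integer $1\le m\le n/2$. Let $\mathcal M$ be the polytope of pseudometrics $\rho$ with $\rho_{ij}\le1$ and $\sum_{i<j}\rho_{ij}\ge mn/2$. Start with all distances equal to one, and repeat the following steps.
\begin{enumerate}
\item Apply Lemma \ref{lem:groups} to $\rho$.
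\item Apply Lemma \ref{lem:graph} to the resulting groups. This is allowed because $n\ge(1+\gamma)r$, so that $\lceil\gamma r\rceil\le\min(r,n-r)$. Stop if a short circuit is returned.
\item Replace $\rho$ by the Euclidean projection of $\rho-\mu G/n^2$ onto $\mathcal M$.
\end{enumerate}
For the correct $m$ we have $\rho^S\in\mathcal M$. Whenever Step 3 is reached, the two lemmas and (\ref{eq:sparse}) give $\langle G,\rho-\rho^S\rangle\ge\mu$. Also $\|G\|^2\le n^2$, and projection onto $\mathcal M$ does not increase the distance to $\rho^S$. So each round lowers $\|\rho-\rho^S\|^2$ by at least $\mu^2/n^2$. This quantity is initially at most $n^2$. Hence a short circuit is returned within $n^4/\mu^2+1$ rounds.

This number is polynomial in $n$ and $1/\gamma$. The projection is a convex quadratic program with $O(n^3)$ constraints, and a feasible solution of inverse polynomial accuracy at most doubles the number of rounds. We abandon a value of $m$ after that many rounds. Lemma \ref{lem:reduce} completes the proof. \qed

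Rationality was used only to bound the number of scaling steps in Lemma \ref{lem:graph}. The algorithm is correct for all real data that satisfy the other hypotheses of Theorem \ref{thm:main}(b).

\section{Conclusions}
Independent subspaces can be segmented from few points with no assumption on angles or distributions. We have shown that this remains true, in polynomial time, when the subspaces lose an almost linear number of dimensions to dependence. The reason is that LSR stays nearly block diagonal under every reweighting, while suitable weights connect each cluster. Tests of linear dependence cannot reach this range.

The work is theoretical, and the constants have not been optimized. We do not know whether a constant $\varepsilon$ can be reached for smoothed or arbitrary data with a linear number of points. Our guarantee under noise is approximate and needs bounded height.

\section*{Appendix}
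\subsection*{Proof of Proposition \ref{prop:height}}
\textit{Proof}. Let the cluster have dimension $d$. By Cauchy--Binet, $\sum_J\det(C_J)^2=\det(CC^T)$.

(i) Any $d$ independent rows of the cluster's submatrix of $X$ can serve as $C$. Then every $\det C_J$ is a nonzero integer, and Hadamard's inequality gives $\det(CC^T)\le(nN^2)^d$.

(ii) A real random variable $\zeta$ with density at most $1/\sigma$ satisfies
\[
\E|\zeta|^{-1/2}\le\frac1\sigma\int_{-\sigma/2}^{\sigma/2}|z|^{-1/2}dz\le\frac3{\sqrt\sigma}.
\]
The number $|\det C_J|$ is the product of the distances from each column to the span of the earlier ones. Each distance is at least the absolute inner product of that column with a unit vector determined by the earlier columns. Successive conditioning gives $\E|\det C_J|^{-1/2}\le(3/\sqrt\sigma)^d$.

Put $z=\sigma/(9n^6)$. By Markov's inequality, $|\det C_J|\le z^d$ has probability at most $n^{-3d}$. There are at most $n^d$ sets $J$, so all these determinants exceed $z^d$ except with probability $n^{-2}$. Also $\|C\|_F^2\le n^3$ except with probability $n^{-2}$, and then $\det(CC^T)\le n^{3d}$. The height is therefore at most $\log(n^3/z^2)$. \qed

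\subsection*{Proof of Proposition \ref{prop:lower}}
\textit{Proof}. Here $r=(2-\varepsilon)d$. A set of at most $r$ generic points, with at most $d$ from each subspace, is independent. Indeed, such a set can be chosen from a basis of $\mathcal S_1+\mathcal S_2$ that contains bases of $\mathcal S_1$, $\mathcal S_2$ and $\mathcal S_1\cap\mathcal S_2$.

Fix a set $J$ of at most $r$ positions in the list. Its expected number of points from either cluster is at most $d-\varepsilon d/2$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, $J$ has more than $d$ points from some cluster with probability at most $2e^{-\varepsilon^2d/4}$. For larger $J$, apply this to a fixed subset of size $r$. Thus every fixed query $J$ has answer $\min(|J|,r)$, except with that probability.

Fix the random choices of the algorithm and run it with the answers $\min(|J|,r)$. This run has fixed queries and a fixed output. The true run differs from it with probability at most $2qe^{-\varepsilon^2d/4}$. The fixed output is correct with probability at most $2\binom{4d}{2d}^{-1}$. \qed

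\end{document}
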